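# Exponential Complexity of the Split Variational Inclusion and Fixed Point Problem for Quasi-nonexpansive Mappings in $\ell_p^d$, $p\ne2$

Claude

*Autonomous unpublished manuscript*

**Abstract :** We determine, up to a constant factor in the exponent, how many operator evaluations are needed to solve a split variational inclusion together with a fixed point problem for quasi-nonexpansive mappings in $\ell_p^d$. Let $1<p<\infty$, $p\neq2$ and $d\ge21$. Assume that the linear operator has norm at most one and that the unit ball contains a solution. For $\varepsilon$ below a threshold depending only on $p$, the worst-case cost of reaching residual $\varepsilon$ is $(1/\varepsilon)^{\Theta(d)}$, which is the cost of exhaustive search. The lower bound holds for randomized methods, for one Lipschitz quasi-nonexpansive mapping with a unique fixed point, and for a fixed, known system of linear equations. In contrast, the cost is bounded independently of $d$ when $p=2$, and also when the linear operator is absent. We further show that a single linear equation forces exponential cost, at a fixed accuracy, in the $\ell_p$-powers of any finite-dimensional normed space, unless these powers are Euclidean.

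**Keywords :** split variational inclusion problem; common fixed point problem; quasi-nonexpansive mappings; oracle complexity; centerpoint.

**2020 Mathematics Subject Classification :** 47H09; 47J25; 46C15; 68Q17.

# 1 Introduction

Let $X$ be a real Banach space. A mapping $T:X\to X$ is *quasi-nonexpansive* if its fixed point set $Fix(T)$ is nonempty and $\|Tx-q\|\le\|x-q\|$ for all $x\in X$ and $q\in Fix(T)$. Given such mappings $T_1,\dots,T_N$, a bounded linear operator $A$ and set-valued operators $B_1,B_2$, we consider the problem of finding a point of

$$\Omega:=\Big\{x\in\bigcap_{i=1}^N Fix(T_i):\ 0\in B_1(x),\ 0\in B_2(Ax)\Big\}.\tag{1.1}$$

Problems of this type go back to the *split feasibility problem* of Censor and Elfving [1] and the CQ algorithm of Byrne [2]. The two inclusions in (1.1) form the *split variational inclusion problem*, studied in Hilbert spaces by Moudafi [3], Byrne et al. [4] and Chuang [5].

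In 2018, Boonyasri, Suantai and Charoensawan [6] solved (1.1) in Hilbert spaces, for maximal monotone $B_1,B_2$, by the iteration

$$x_{n+1}=a_nu+\sum_{i=1}^N b_{n,i}T_ix_n+c_nJ^{B_1}_{\beta_n}\big[x_n-\rho_nA^*(I-J^{B_2}_{\beta_n})Ax_n\big],\tag{1.2}$$

where $J^B_\beta=(I+\beta B)^{-1}$. They obtained strong convergence to the solution nearest to $u$, assuming that $\Omega\ne\emptyset$, that each $I-T_i$ is demiclosed at zero, and that the parameters satisfy standard conditions. Their proof uses the fact that neither the fixed point steps nor the split step increase the distance to a solution, so that the steps can be averaged.

Much work has gone into extending such results beyond Hilbert spaces. Tang et al. [7] proved convergence theorems between two Banach spaces under additional assumptions on the spaces. Takahashi [8] and Nakajo [9] worked with relatively nonexpansive and demimetric mappings, which are defined through the duality mapping. We ask whether (1.1) can be solved efficiently, by any method, when the $T_i$ are quasi-nonexpansive for a non-Euclidean norm itself.

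We measure efficiency by the number of operator evaluations, following Nemirovsky and Yudin [10]. For general Lipschitz self-mappings of a cube, Hirsch, Papadimitriou and Vavasis [11] showed that approximate fixed points require exponentially many evaluations. Metric assumptions change this picture. For one nonexpansive mapping in a Hilbert space, the optimal number has order $1/\varepsilon$ in high dimension [12]. Following Chen, Li and Yannakakis [13], Haslebacher et al. [14] showed that $O(d^2(\log\frac1\varepsilon+\log\frac1{1-\lambda}))$ evaluations suffice for a $\lambda$-contraction of the cube in any $\ell_p$ norm. Lower bounds for that setting appear in [15]. These results concern a fixed point equation without a split constraint.

In this work, we show that the split constraint changes the complexity completely. For $1<p<\infty$, $d\ge21$, small $\varepsilon$, and the normalization of Definition 2.1, the number of evaluations in $\ell_p^d$ is as follows.

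| Problem | Number of evaluations |
|---|---|
| (1.1) with $p=2$ | $O(\min\{\varepsilon^{-2},\,d\log(1/\varepsilon)\})$ |
| (1.1) with $A=0$ | $O(\varepsilon^{-\max\{2,p\}})$ |
| (1.1) with $p\ne2$ | $(1/\varepsilon)^{\Theta(d)}$ |

The first two rows follow from classical arguments. The third is our main result, Theorem 3.1. Its lower bound already holds for the system $x=Tx$, $Ax=0$, where $A$ is an explicit matrix independent of $p$ and $\varepsilon$, and $T$ is $L$-Lipschitz for any prescribed $L>1$. It therefore applies to every Halpern, inertial or hybrid projection variant of (1.2) that accesses $T$ by evaluation. To our knowledge, no superpolynomial lower bound was previously known for this problem.

Theorem 3.2 shows that one linear equation is enough to force exponential cost at a fixed accuracy, and that among spaces $\ell_p^m(Y)$ only the Euclidean ones escape. Corollary 3.3 shows that the centerpoint theorem of [14] and the classical centerpoint theorem have no common extension, even in a fixed dimension.

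Our starting point is the classical fact that, in a non-Euclidean space, leaving a subspace can decrease the distances to several of its points simultaneously; see Beauzamy and Maurey [16] and Amir [17]. The main new step, Lemma 2.6, constructs arbitrarily many points in one six-dimensional subspace of $\ell_p^{20}$ such that, from every point of that subspace, some direction approaches all but four of them. The use of the moment curve is inspired by neighborly polytopes [18]. The averaging over instances in Lemma 2.5 is Yao's method [19].

# 2 Preliminaries

From now on, all spaces are real and finite-dimensional. We write $s_+=\max\{s,0\}$. The sum $Z\oplus_pW$ has norm $(\|x\|^p+\|w\|^p)^{1/p}$, and $\ell_p^m(Y)$ is the corresponding sum of $m$ copies of $Y$.

An operator $B:X\to2^X$ is *$m$-accretive* if $J_\beta^B$ is an everywhere defined nonexpansive mapping for each $\beta>0$. In that case $Fix(J^B_\beta)=B^{-1}(0)$. In a Hilbert space, these are exactly the maximal monotone operators.

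**Definition 2.1.** An *instance* on $X$ consists of continuous quasi-nonexpansive mappings $T_1,\dots,T_N$, $m$-accretive operators $B_1,B_2$, and a linear operator $A:X\to X$ with $\|A\|\le1$, such that $\Omega$ meets the closed unit ball. Its *residual* is

$$\operatorname{res}(x)=\max\Big\{\max_i\|x-T_ix\|,\ \|x-J_1^{B_1}x\|,\ \|Ax-J_1^{B_2}Ax\|\Big\}.$$

A *method* knows $X$ and $A$. In one *query* it chooses $x,y\in X$ and $\beta>0$, and receives the exact values $T_1x,\dots,T_Nx$, $J_\beta^{B_1}x$ and $J_\beta^{B_2}y$. Its queries and its output may depend arbitrarily on earlier answers and on a random seed.

Let $Q(X,\varepsilon)$ be the least $n$ such that some method with at most $n$ queries outputs, on every instance and with probability at least $1/2$, a point of residual at most $\varepsilon$.

For fixed $A$ and $L>1$, let $Q_L(X,A,\varepsilon)$ be the same quantity for the instances in which $N=1$, $B_1=0$, $B_2=I$, and $T=T_1$ is $L$-Lipschitz with exactly one fixed point.

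Clearly $Q_L(X,A,\varepsilon)\le Q(X,\varepsilon)$. For the restricted instances,

$$\operatorname{res}(x)=\max\{\|x-Tx\|,\ \tfrac12\|Ax\|\}.\tag{2.1}$$

For $r\ge0$, let $\Pi_r$ be the radial retraction onto the ball of radius $r$. Thus $\Pi_rx=x$ if $\|x\|\le r$, and $\Pi_rx=rx/\|x\|$ otherwise. Note that $\|\Pi_rx-\Pi_{r'}x\|\le|r-r'|$. We use the following known facts.

**Lemma 2.2.**

(i) [20] *In every normed space, $\Pi_r$ is $2$-Lipschitz.*

(ii) [21] *Let $U_1,\dots,U_m$ be independent random variables, each with values in an interval of length $B$. For $\gamma>0$, the probability that $\frac1m\sum_i(U_i-\mathbb EU_i)\le-\gamma$ is at most $\exp(-2m\gamma^2/B^2)$.*

(iii) [22] *A half-space whose boundary contains the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.*

(iv) [23] *For $1<p<\infty$, the modulus of convexity of $\ell_p$ at $\varepsilon\in(0,2]$ is at least $c_p\varepsilon^{\max\{2,p\}}$, where $c_p>0$.*

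The next lemma collects the standard upper bounds. All of them are attained by deterministic methods.

**Lemma 2.3.** *Let $\dim X=d$ and $0<\varepsilon\le1$.*

(i) $Q(X,\varepsilon)\le(5/\varepsilon)^d$.

(ii) *If $X$ is Euclidean, then $Q(X,\varepsilon)\le1+\min\{4\varepsilon^{-2},\,3d\log(4/\varepsilon)\}$.*

(iii) *If $X=\ell_p^d$ with $1<p<\infty$ and $A=0$, then $1+c_p^{-1}\varepsilon^{-\max\{2,p\}}$ queries suffice.*

*Proof.* Fix $q\in\Omega$ with $\|q\|\le1$.

(i) We have $\operatorname{res}(x)\le2\|x-q\|$. It therefore suffices to query an $\varepsilon/2$-net of the unit ball, and there is such a net with at most $(1+4/\varepsilon)^d$ points.

(ii) Suppose that $\operatorname{res}(x)>\varepsilon$, and let $r$ be one of the residual vectors with $\|r\|>\varepsilon$. Put $g=A^*r$ if $r$ comes from $B_2$, and $g=r$ otherwise. Quasi-nonexpansiveness gives $\langle g,x-q\rangle\ge\|r\|^2/2$, while $\|g\|\le\|r\|$. Hence $v=g/\|g\|$ satisfies $\langle v,x-q\rangle>\varepsilon/2$.

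Replacing $x$ by $x-\varepsilon v/2$ decreases $\|x-q\|^2$ by more than $\varepsilon^2/4$. Starting at $0$ gives the first bound. For the second, start with the ball of radius $2$, query the centroid $x$ of the current body, and intersect the body with $\{z:\langle v,x-z\rangle\ge0\}$. The ball of radius $\varepsilon/2$ about $q$ is always retained, so Lemma 2.2(iii) gives the bound.

(iii) Start at $0$. If $\|x-Sx\|>\varepsilon$ for some $S\in\{T_1,\dots,T_N,J_1^{B_1}\}$, replace $x$ by $(x+Sx)/2$. Since $\|x-q\|\le1$, Lemma 2.2(iv) shows that this decreases $\|x-q\|$ by at least $c_p\varepsilon^{\max\{2,p\}}$. □

We also need a characterization of inner product spaces of a classical kind (compare [17]).

**Lemma 2.4.** *Let $Y\ne\{0\}$ be a normed space and $1\le p<\infty$. Suppose that $x\mapsto\sum_{i=1}^3\|x-y_i\|^p$ is minimized at $0$ whenever $y_1+y_2+y_3=0$. Then $p=2$ and $Y$ is Euclidean.*

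*Proof.* The even convex function $\Phi=\|\cdot\|^p$ is differentiable almost everywhere. Fix a point $y$ of differentiability. The hypothesis for the triple $x,y,-x-y$ gives $\nabla\Phi(x+y)=\nabla\Phi(x)+\nabla\Phi(y)$ for almost every $x$. Since $\Phi$ is locally Lipschitz, it follows that

$$\Phi(x+y)=\Phi(x)+\Phi(y)+\langle\nabla\Phi(y),x\rangle\quad\text{for all }x.$$

Adding the identities for $x$ and $-x$ gives $\Phi(x+y)+\Phi(x-y)=2\Phi(x)+2\Phi(y)$. By continuity, this holds for all $y$. Taking $x=y$ gives $p=2$, and the identity is then the parallelogram law. □

The following lemma reduces our lower bounds to geometry. We need a known mapping $G$ that moves every nearly feasible point, but is unlikely to move a given point away from a hidden solution.

**Lemma 2.5.** *Let $X=Z\oplus_pW$, where $1\le p<\infty$ and $W\ne\{0\}$. Let $A_0:Z\to Z$ be linear with kernel $H$, and suppose that $\|A_0\|\le1$ and $\operatorname{dist}(x,H)\le5\|A_0x\|$ for all $x$. Let $q$ be a random point of $H$ that takes finitely many values and satisfies $\|q\|\le R$, where $R>0$. Suppose that $G:Z\to Z$ is $4$-Lipschitz and that, for some $\pi,\delta>0$:*

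(a) *$\mathbb P(\|Gx-q\|>\|x-q\|)\le\pi$ for every $x\in Z$;*

(b) *$\|Gx-x\|\ge\delta$ whenever $\operatorname{dist}(x,H)\le\delta$.*

*Then, for $1<L\le2$ and $0<\varepsilon<(L-1)\delta/(20R)$,*

$$Q_L(X,A_0\oplus0,\varepsilon)\ge\frac1{4\pi}-1.$$

*Proof.* Replace $q$, $\delta$ and $G$ by $q/(2R)$, $\delta/(2R)$ and $x\mapsto G(2Rx)/(2R)$. We may then assume that $R=1/2$ and $\varepsilon<\theta\delta$, where $\theta=(L-1)/10$.

Consider methods with $n$ queries, and put $\omega=2^{-n-5}$. Independently of $q$, choose $s_*$ uniformly from

$$\{2\omega k:1\le k\le2^{n+3}\}\subset[0,1/2].$$

Fix $e\in W$ and $e^*\in W^*$ with $\|e\|=\|e^*\|=e^*(e)=1$. For $(x,w)\in X$, put

$$s=e^*(w),\qquad \zeta=(\omega-|s-s_*|)_+,\qquad r=(\|x-q\|-\zeta)_+,$$

and let $\hat s$ be the point of $[s-\omega,s+\omega]$ nearest to $s_*$. Define

$$S(x,w)=\big(q+\Pi_r(Gx-q),\ \hat se\big),\qquad T=(1-\theta)I+\theta S.$$

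We first check that $T$ is admissible. The point $\bar x=(q,s_*e)$ is fixed by $S$, lies in the unit ball, and is annihilated by $A_0\oplus0$. Neither component of $S$ increases the distance to the corresponding component of $\bar x$. If $(x,w)$ is fixed by $S$, then $\hat s=s$, so $s=s_*$ and $w=s_*e$. Then $\|x-q\|\le(\|x-q\|-\omega)_+$, so $x=q$. Thus $S$ and $T$ are quasi-nonexpansive with the unique fixed point $\bar x$.

The function $s\mapsto\hat s$ is $1$-Lipschitz. By Lemma 2.2(i),

$$\|S(x,w)-S(x',w')\|\le9\|x-x'\|+2\|w-w'\|.$$

Hence $S$ is $11$-Lipschitz and $T$ is $L$-Lipschitz.

Next, if $|s-s_*|\ge\omega$ and $\|Gx-q\|\le\|x-q\|$, then

$$S(x,w)=(Gx,(s\pm\omega)e),\tag{2.2}$$

where the sign is that of $s_*-s$.

Fix a deterministic method, and regard its output as query number $n+1$. Answer its queries according to (2.2), with all possible choices of signs. This produces a binary tree of fewer than $2^{n+1}$ query points, which does not depend on $(q,s_*)$. For each point of the tree, at most one value of $s_*$ satisfies $|s-s_*|<\omega$. So, except with probability at most $1/4$, we have $|s-s_*|\ge\omega$ throughout the tree.

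Each such value of $s_*$ selects a branch through the signs of $s_*-s$, and this branch is independent of $q$. By (a), all its $n+1$ points satisfy $\|Gx-q\|\le\|x-q\|$, except with probability at most $(n+1)\pi$.

Outside these two exceptional events, induction shows that the actual run follows this branch and that (2.2) holds at the output $(x,w)$. If $\operatorname{dist}(x,H)\le\delta$, the residual is at least $\theta\delta>\varepsilon$ by (b). Otherwise, by (2.1), it is at least $\|A_0x\|/2>\delta/10>\varepsilon$.

Thus every deterministic method succeeds with probability at most $1/4+(n+1)\pi$ on our finite random family of instances. Averaging over the seed gives the same bound for randomized methods. Success probability $1/2$ on every instance therefore requires $(n+1)\pi\ge1/4$. □

We now give the main construction. Put $\tau=2^{1/3}$, and write the points of $\mathbb R^{20}$ as arrays $(x_{ij})$ with $1\le i\le4$ and $0\le j\le4$. Let $H_0$ be the six-dimensional subspace defined by

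$$\begin{gathered}x_{30}=x_{20}+\tau x_{10},\qquad x_{40}=x_{20}+\tau^2x_{10},\\ x_{ij}-x_{i0}=x_{1j}-x_{10}\quad\text{for all }i,j.\end{gathered}\tag{2.3}$$

A single index $k$ will range over all twenty coordinates.

For $1<p<\infty$, put $\varphi(s)=|s|^{p-1}\operatorname{sgn}s$. In the rest of this section, $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line. For $0<\delta\le1\le B$ and $s,s'\in[-B,B]$, we have the elementary estimates

$$\varphi(s)-\varphi(s')\ge c\,\delta^p/B\qquad\text{if }s-s'\ge\delta,\tag{2.4}$$

$$|\varphi(s)-\varphi(s')|\le CB^p\delta^{\min\{1,p-1\}}\qquad\text{if }|s-s'|\le\delta.\tag{2.5}$$

**Lemma 2.6.** *Let $1<p<\infty$ and $p\ne2$. There is a constant $C_0=C_0(p)$ with the following property. For every sufficiently large integer $M$, there are numbers $\alpha,\rho\in[M^{-C_0},1/4]$ and distinct points $w_1,\dots,w_M\in H_0$ with $\|w_t\|_\infty\le2M^2$, such that the following holds.*

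*For every $x\in H_0$, there are $v\in\mathbb R^{20}$ with $\|v\|_\infty\le1$ and $E\subset\{1,\dots,M\}$ with $|E|\le4$ for which*

$$F(v,x',t):=\sum_kv_k\,\varphi(w_{t,k}-x'_k)\ \ge\ \begin{cases}4\alpha,&t\notin E,\\-\alpha,&t\in E,\end{cases}\tag{2.6}$$

*whenever $\|x'-x\|_\infty\le\rho$. Moreover, $v_k=-\operatorname{sgn}x_k$ for each $k$ with $|x_k|\ge3M^2$.*

*Proof.* Let $I_M=\{1,\dots,M\}$ and $\kappa=M^{-5-4/(p-1)}$. Let $\eta\le\kappa/(6M^4)$ be a negative power of $M$, whose exponent will be fixed in Case II. Define

$$P_1(t)=t,\quad P_2(t)=t^2,\quad P_3(t)=t^2+\tau t,\quad P_4(t)=t^2+\tau^2t,$$

and, for $t\in I_M$,

$$(w_t)_{i0}=P_i(t),\qquad (w_t)_{ij}=P_i(t)+\eta t^j\quad(1\le j\le4).$$

These points are distinct, belong to $H_0$, and satisfy $\|w_t\|_\infty\le2M^2$.

Fix $x\in H_0$, and put

$$y_j=\frac{x_{1j}-x_{10}}{\eta},\qquad z_j(t)=t^j-y_j,\qquad a_i(t)=P_i(t)-x_{i0}.$$

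By (2.3), the coordinates of $w_t-x$ are $a_i(t)$ and $a_i(t)+\eta z_j(t)$. Hence $F(v,x,\cdot)$ is the linear combination, with coefficient vector $v$, of the twenty functions

$$\varphi(a_i),\qquad\varphi(a_i+\eta z_j).\tag{2.7}$$

Call $i\in\{1,2,3,4\}$ *regular* if $|a_i(t)|\ge\kappa$ for all $t\in I_M$. We distinguish four cases, which cover all possibilities.

**Case I.** *$\|x\|_\infty\ge3M^2$.*

Put $v_k=-\operatorname{sgn}x_k$ if $|x_k|\ge3M^2$, and $v_k=0$ otherwise. If $\|x'-x\|_\infty\le1$, each nonzero term of $F(v,x',t)$ is at least $\varphi(M^2-1)\ge1$. So (2.6) holds with $E=\emptyset$, for any $\alpha,\rho\le1/4$.

In the remaining cases we assume $\|x\|_\infty<3M^2$, so that $\|w_t-x\|_\infty\le5M^2$. It then suffices to find $v$, $\mu$ and $E$ with $|E|\le4$ such that

$$\|v\|_\infty\le M^{C},\qquad \mu\ge M^{-C},\qquad F(v,x,t)\ge\begin{cases}\mu,&t\notin E,\\-\mu/10,&t\in E.\end{cases}\tag{2.8}$$

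Indeed, take one constant $C$ valid for all such $x$, put $\alpha=M^{-2C}/5$, and multiply $v$ by $5\alpha/\mu$. Then $\|v\|_\infty\le1$, and the two lower bounds become $5\alpha$ and $-\alpha/2$. By (2.5), if $\rho$ is a suitable negative power of $M$, replacing $x$ by $x'$ changes $F$ by at most $\alpha/2$. This gives (2.6).

**Case II.** *At least two indices are regular, and $|y_j|\le2M^4$ for all $j$.*

Let $i\ne l$ be regular, and write $a=a_i$ and $\tilde a=a_l$. On $I_M$ we have $\kappa\le|a|,|\tilde a|\le5M^2$ and $|z_j|\le3M^4$. Until $\eta$ is fixed below, no constant depends on it.

Define a linear functional $\Lambda$ on the polynomials of degree at most four by $\Lambda(1)=1$ and $\Lambda(t^j)=y_j$. If $b=\sum_{j=0}^4b_jt^j$ satisfies $\Lambda(b)=0$, then $b=\sum_{j=1}^4b_jz_j$. Since $\eta|z_j|\le\kappa/2$, Taylor's formula gives, for such $b$,

$$\left|\sum_{j=1}^4b_j\frac{\varphi(a+\eta z_j)-\varphi(a)}{(p-1)\eta}-|a|^{p-2}b\right|\le\eta M^C\max_j|b_j|\quad\text{on }I_M.\tag{2.9}$$

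The same holds with $\tilde a$ in place of $a$. We now construct a nonnegative function $F_0$ from the expressions $|a|^{p-2}b$ and $|\tilde a|^{p-2}b$.

Put $\sigma=\Lambda(a^2)$ and $\tilde\sigma=\Lambda(\tilde a^2)$. Both have absolute value at most $M^C$. If $\sigma\le\kappa^2/2$, take $b=a^2-\sigma$ and $E=\emptyset$. Then $\Lambda(b)=0$ and

$$F_0:=|a|^{p-2}b\ge\kappa^p/2\quad\text{on }I_M.$$

The case $\tilde\sigma\le\kappa^2/2$ is symmetric.

Otherwise, $s=\sqrt{\sigma/\tilde\sigma}$ lies in $[M^{-C},M^C]$. Take $b=a^2-s^2\tilde a^2$, so that $\Lambda(b)=0$, and put

$$F_0:=\operatorname{sgn}(p-2)\,\big(|a|^{p-2}-s^{p-2}|\tilde a|^{p-2}\big)\,\big(a^2-s^2\tilde a^2\big).\tag{2.10}$$

Both $|a|$ and $s|\tilde a|$ lie in $[M^{-C},M^C]$. Since $p\ne2$, the mean value theorem gives

$$F_0\ge M^{-C}\big(|a|-s|\tilde a|\big)^2=M^{-C}\min_\pm|a\pm s\tilde a|^2\quad\text{on }I_M.\tag{2.11}$$

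Write either polynomial $a\pm s\tilde a$ as $e_0+e_1t+e_2t^2$. Then $(e_1,e_2)=u_i\pm su_l$, where

$$u_1=(1,0),\quad u_2=(0,1),\quad u_3=(\tau,1),\quad u_4=(\tau^2,1).$$

We have $|\det(u_i,u_l)|\ge\tau^2-\tau>3/10$ and $\|u_l\|_1<3$. Taking the determinant of $(e_1,e_2)$ with $u_l$ therefore gives $\max\{|e_1|,|e_2|\}\ge1/10$.

If the polynomial had absolute value at most $M^{-2}$ at three points of $I_M$, divided differences would give $|e_2|\le2M^{-2}$ and $|e_1|\le6/M$. This is impossible for $M>60$. Hence

$$E=\Big\{t\in I_M:\min_\pm|a(t)\pm s\tilde a(t)|\le M^{-2}\Big\}$$

has at most four elements.

In all these subcases, there is a constant $C_1=C_1(p)$, independent of $x$ and $\eta$, with two properties. First, $F_0\ge0$ on $I_M$ and $F_0\ge M^{-C_1}$ outside $E$. Second, by (2.9), there is $v$ with

$$\|v\|_\infty\le M^{C_1}/\eta,\qquad|F(v,x,\cdot)-F_0|\le\eta M^{C_1}\quad\text{on }I_M.$$

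We now fix $\eta=M^{-2C_1-1}$, first enlarging $C_1$ so that $\eta\le\kappa/(6M^4)$. Then (2.8) holds with $\mu=M^{-C_1}/2$.

**Case III.** *At least three indices are not regular.*

For each of three such indices $i$, choose $t_i\in I_M$ with $|P_i(t_i)-x_{i0}|<\kappa$. By (2.3), the three numbers $x_{i0}$ satisfy one of the relations in the left column below. Substituting $P_i(t_i)$ for $x_{i0}$ in its left side gives the number in the right column.

| Relation | Result of the substitution |
|---|---|
| $x_{30}-x_{20}-\tau x_{10}=0$ | $(t_3^2-t_2^2)+\tau(t_3-t_1)$ |
| $x_{40}-x_{20}-\tau^2x_{10}=0$ | $(t_4^2-t_2^2)+\tau^2(t_4-t_1)$ |
| $x_{40}-x_{30}-(\tau^2-\tau)x_{10}=0$ | $(t_4^2-t_3^2)+\tau(t_1-t_3)+\tau^2(t_4-t_1)$ |
| $x_{40}-\tau x_{30}+(\tau-1)x_{20}=0$ | $(t_4^2-t_2^2)+\tau(t_2^2-t_3^2)+\tau^2(t_4-t_3)$ |

This number has absolute value less than $4\kappa\le4M^{-5}$. It has the form $n_0+n_1\tau+n_2\tau^2$ with integers $|n_j|\le M^2$, so its other two conjugates have modulus at most $4M^2$. The product of the three conjugates is an integer of modulus less than $64/M<1$, and is therefore zero. Since $\tau$ has degree three, $n_0=n_1=n_2=0$. In each row, this forces the three $t_i$ to have a common value $t_0$.

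Using $a_3=a_2+\tau a_1$, we obtain $|a_1(t_0)|,|a_2(t_0)|\le3\kappa$. Since $\varphi$ is multiplicative, we can choose $v$ with $\|v\|_\infty\le M^C$ such that

$$F(v,x,t)=\varphi(a_2(t))-\varphi(2t_0a_1(t)).$$

Both arguments have absolute value at most $2M^2$. For $t\ne t_0$,

$$a_2(t)-2t_0a_1(t)=(t-t_0)^2+a_2(t_0)-2t_0a_1(t_0)\ge\tfrac12.$$

By (2.4), $F(v,x,t)\ge M^{-3}$ for $t\ne t_0$ when $M$ is large. Also,

$$|F(v,x,t_0)|\le2(6M\kappa)^{p-1}\le2M^{-4}.$$

So (2.8) holds with $\mu=M^{-3}$ and $E=\{t_0\}$.

**Case IV.** *$|y_j|>2M^4$ for some $j$.*

Then $-\operatorname{sgn}(y_j)z_j\ge1$ on $I_M$. By (2.4),

$$-\operatorname{sgn}(y_j)\big(\varphi(a_1+\eta z_j)-\varphi(a_1)\big)\ge\frac{c\,\eta^p}{5M^2}\ge M^{-C}\quad\text{on }I_M.$$

The left side is a combination of two of the functions (2.7), so (2.8) holds with $E=\emptyset$. □

# 3 Main Results

Let $D$ be $1/5$ times the Euclidean orthogonal projection of $\mathbb R^{20}$ onto $H_0^\perp$. For $d\ge21$, let $A_d$ be the block diagonal $d\times d$ matrix consisting of $\lfloor(d-1)/20\rfloor$ copies of $D$, followed by a zero block. An orthogonal projection has norm at most $\sqrt{20}<5$ on $\ell_p^{20}$. Hence $\|A_d\|\le1$ on $\ell_p^d$ for every $p$.

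**Theorem 3.1.** *Let $1<p<\infty$, $p\ne2$ and $1<L\le2$. There are $c=c(p)>0$ and $\varepsilon_0=\varepsilon_0(p,L)>0$ such that, for all $d\ge21$ and $0<\varepsilon\le\varepsilon_0$,*

$$\Big(\frac1\varepsilon\Big)^{cd}\ \le\ Q_L(\ell_p^d,A_d,\varepsilon)\ \le\ Q(\ell_p^d,\varepsilon)\ \le\ \Big(\frac5\varepsilon\Big)^d.$$

*Proof.* By Lemma 2.3(i), only the first inequality needs proof. Let $M\ge2^{52}$ be large enough for Lemma 2.6, take $w_t,\alpha,\rho$ from that lemma, and put $h=\rho/4$.

**Step 1. A Lipschitz vector field on one block.**

Call a node $g\in h\mathbb Z^{20}$ *active* if there is $x_g\in H_0$ with $\|g-x_g\|_\infty\le2h$. For an active node, fix such a point, and let $v_g$ and $E_g$ be given by Lemma 2.6 at $x_g$. For the other nodes, put $v_g=0$. Define

$$V(x)=\sum_g\chi_g(x)v_g,\qquad\chi_g(x)=\prod_k\Big(1-\frac{|x_k-g_k|}h\Big)_+.$$

The weights $\chi_g(x)$ sum to one, and at most $2^{20}$ of them are positive. We have $\|V(x)\|_\infty\le1$. On each grid cell, every partial derivative of every component of $V$ is bounded by $2/h$. Consequently,

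$$\|V(x)\|_p\le20,\qquad\|V(x)-V(x')\|_p\le\frac{800}h\|x-x'\|_p.\tag{3.1}$$

If $g$ is active, $\chi_g(x)>0$ and $0\le\theta\le h$, then $\|x+\theta V(x)-x_g\|_\infty\le4h=\rho$. For $0\le\lambda\le h$, differentiation along the segment gives

$$\begin{aligned}\Delta_\lambda(x,t)&:=\|x-w_t\|_p^p-\|x+\lambda V(x)-w_t\|_p^p\\&=p\int_0^\lambda\sum_g\chi_g(x)\,F(v_g,x+\theta V(x),t)\,d\theta.\end{aligned}$$

By (2.6),

$$\Delta_\lambda(x,t)\ge-p\lambda\alpha\quad\text{for all }x\text{ and }t.\tag{3.2}$$

Call $x\in\ell_p^{20}$ *near* if $\operatorname{dist}(x,H_0)\le h$. For a near point, every node with $\chi_g(x)>0$ is active. Let $E(x)$ be the union of the corresponding sets $E_g$. Then

$$|E(x)|\le2^{22},\qquad\Delta_\lambda(x,t)\ge4p\lambda\alpha\quad\text{for }t\notin E(x).\tag{3.3}$$

Every near point also satisfies

$$\|V(x)\|_p\ge\nu:=\frac{\alpha}{5(6M^2)^{p-1}}.\tag{3.4}$$

Indeed, if $|x_k|\ge3M^2+1$ for some $k$, the last assertion of Lemma 2.6 gives $|V_k(x)|=1$. Otherwise, choose $t\notin E(x)$. Then

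$$4\alpha\le F(V(x),x,t)\le20(6M^2)^{p-1}\|V(x)\|_\infty,$$

which proves (3.4).

**Step 2. Independent blocks.**

Put $m=\lfloor(d-1)/20\rfloor$, so that $m\ge d/40$. Let $Z=(\mathbb R^{20})^m$, with the norm

$$\|x\|=\Big(\frac1m\sum_{i=1}^m\|x^i\|_p^p\Big)^{1/p},\qquad x=(x^1,\dots,x^m).$$

Let $W=\ell_p^{d-20m}$, $H=H_0^m$ and $A_0=D\oplus\dots\oplus D$. Rescaling the first summand identifies $Z\oplus_pW$ isometrically with $\ell_p^d$, and identifies $A_0\oplus0$ with $A_d$. Since $x-5A_0x\in H$, we have $\operatorname{dist}(x,H)\le5\|A_0x\|$.

Choose $t_1,\dots,t_m$ independently and uniformly from $\{1,\dots,M\}$, and put $q=(w_{t_1},\dots,w_{t_m})$. Then $q\in H$ and $\|q\|\le R:=40M^2$. Define

$$\lambda(x)=\frac1{800}\Big(\frac h2-\operatorname{dist}(x,H)\Big)_+,\qquad Gx=x+\lambda(x)\big(V(x^1),\dots,V(x^m)\big).$$

By (3.1), $G-I$ has Lipschitz constant at most $20/800+1/2<1$. So $G$ is $2$-Lipschitz.

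We verify condition (a) of Lemma 2.5. If $\lambda(x)=0$, there is nothing to prove. Otherwise,

$$\frac1m\sum_i\operatorname{dist}(x^i,H_0)^p<(h/2)^p,$$

so more than $m/2$ of the blocks $x^i$ are near. Suppose that at least $m/4$ near blocks satisfy $t_i\notin E(x^i)$. By (3.2) and (3.3),

$$\|x-q\|^p-\|Gx-q\|^p\ge\frac{p\lambda(x)\alpha}m\Big(4\cdot\frac m4-m\Big)=0.$$

Therefore $\|Gx-q\|>\|x-q\|$ requires more than $m/4$ near blocks with $t_i\in E(x^i)$. By independence and a union bound over sets of blocks, this has probability at most

$$2^m\Big(\frac{2^{22}}M\Big)^{m/4}=\Big(\frac{2^{26}}M\Big)^{m/4}\le M^{-m/8}=:\pi.$$

To verify (b), put $\delta=h\nu/6400\le h/4$. If $\operatorname{dist}(x,H)\le\delta$, then $\lambda(x)\ge h/3200$ and more than half of the blocks are near. By (3.4),

$$\|Gx-x\|\ge\frac h{3200}\cdot\frac\nu2=\delta.$$

**Step 3. Choice of $M$.**

Since $\alpha,\rho\ge M^{-C_0}$, there is $C_2=C_2(p)$ with $\delta/(20R)\ge M^{-C_2}$. Lemma 2.5 now gives

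$$Q_L(\ell_p^d,A_d,\varepsilon)\ge\tfrac14M^{m/8}-1\ge M^{m/16}\quad\text{whenever }\varepsilon<(L-1)M^{-C_2}.$$

Take $M=\lfloor\varepsilon^{-1/(2C_2)}\rfloor$. If $\varepsilon$ is small enough in terms of $p$ and $L$, then $M$ is admissible, $M\ge\varepsilon^{-1/(4C_2)}$, and

$$(L-1)M^{-C_2}\ge(L-1)\sqrt\varepsilon>\varepsilon.$$

Since $m\ge d/40$, the theorem follows with $c=1/(2560\,C_2)$. □

The rank of $A_d$ is proportional to $d$. The next theorem shows that rank one already gives exponential dependence on the dimension, for a much larger class of norms.

**Theorem 3.2.** *Let $Y\ne\{0\}$ be a finite-dimensional normed space, let $1\le p<\infty$, and put $X_m=\ell_p^m(Y)$.*

(i) *If $p=2$ and $Y$ is Euclidean, then $Q(X_m,\varepsilon)\le1+4\varepsilon^{-2}$ for all $m$ and $0<\varepsilon\le1$.*

(ii) *In every other case, for each $1<L\le2$ there are $c,\varepsilon_0>0$ such that, for all sufficiently large $m$, some operator $A$ of rank one and norm one satisfies*

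$$e^{cm}\le Q_L(X_m,A,\varepsilon_0)\le(5/\varepsilon_0)^{m\dim Y}.$$

*Proof.* Part (i) and the upper bound follow from Lemma 2.3. We prove the lower bound for $X_{m+1}$. Below, constants may depend on $Y$ and $p$, but not on $m$.

By Lemma 2.4, there are $y_1,y_2,y_3\in Y$ with sum zero and $z\in Y$ such that the convex function

$$\psi(x)=\frac13\sum_{j=1}^3\|x-y_j\|^p$$

satisfies $\psi(z)<\psi(0)$. Let $f\in Y^*$ be a subgradient of $\psi$ at $0$. Then $f(z)<0$. Choose $a,b$ and $\delta$ with

$$\psi(z)^{1/p}<a<b<\psi(0)^{1/p},\qquad0<\delta\le\min\Big\{\frac{b-a}4,\ \frac{|f(z)|}{2\|f\|}\Big\}.$$

Give $Z=Y^m$ the norm $(\frac1m\sum_i\|x^i\|^p)^{1/p}$, so that $Z\oplus_pY$ is isometric to $X_{m+1}$. The functional $\bar f(x)=\frac1m\sum_if(x^i)$ has norm $\|f\|$. Put $H=\ker\bar f$ and $A_0x=\bar f(x)u/\|f\|$, where $u\in Z$ is a unit vector. Then $\|A_0x\|=\operatorname{dist}(x,H)$.

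Let $\xi=(\xi^1,\dots,\xi^m)$ have independent entries, chosen uniformly from the list $y_1,y_2,y_3$, and let $\bar\xi$ be their average. Put $q=(\xi^i-\bar\xi)_{i=1}^m$. Then $q\in H$ and $\|q\|\le R:=2\max_j\|y_j\|$. With $\mathbf z=(z,\dots,z)$, define

$$Gx=x+\Pi_{r(x)}(\mathbf z-x),\qquad r(x)=(2\delta-\operatorname{dist}(x,H))_+.$$

This mapping is $4$-Lipschitz. Since $\operatorname{dist}(\mathbf z,H)\ge2\delta$, it satisfies condition (b) of Lemma 2.5.

We claim that, uniformly for $x\in H$,

$$\mathbb P(\|x-\xi\|<b)\le e^{-c_1m}\tag{3.5}$$

with some $c_1>0$. Put $U_i=\|x^i-\xi^i\|^p-f(x^i)$. Then

$$\|x-\xi\|^p=\frac1m\sum_iU_i,\qquad\mathbb EU_i=\psi(x^i)-f(x^i)\ge\psi(0)>b^p.$$

There is a constant $B$ such that each $U_i$ either is always at least $\psi(0)$, or takes its values in an interval of length $B$. For $p=1$, the second alternative follows from the triangle inequality. For $p>1$, the first holds when $\|x^i\|$ exceeds a fixed radius, and the second holds within that radius. Replace the variables of the first kind by the constant $\psi(0)$. This can only decrease the sum, and Lemma 2.2(ii) then gives (3.5).

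The same lemma, applied to $\|z-\xi^i\|^p$ and to the coordinates of $\xi^i$, shows that

$$\|\mathbf z-\xi\|\le a\quad\text{and}\quad\|\bar\xi\|\le\delta\tag{3.6}$$

except with probability at most $Ce^{-c_2m}$, where $c_2>0$.

Now fix $x\in Z$. If $r(x)=0$, then $Gx=x$. Otherwise, choose $x'\in H$ with $\|x-x'\|\le2\delta$. When (3.6) holds and $\|x'-\xi\|\ge b$, we have

$$\|x-q\|\ge b-3\delta\ge a+\delta\ge\|\mathbf z-q\|.$$

Since $Gx$ lies on the segment from $x$ to $\mathbf z$, it follows that $\|Gx-q\|\le\|x-q\|$. Thus condition (a) holds with $\pi=e^{-c_1m}+Ce^{-c_2m}$. Lemma 2.5 completes the proof, with any positive $\varepsilon_0<\min\{1,(L-1)\delta/(20R)\}$. □

Finally, we explain why the centerpoint method of [14] cannot accommodate linear constraints. For $x\in\mathbb R^d$ and $v\ne0$, that paper defines the *$\ell_p$-halfspace*

$$\mathcal H^p_{x,v}=\{z:\|x-z\|_p\le\|x-\lambda v-z\|_p\ \text{ for all }\lambda>0\}.$$

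For $p=2$, this is an ordinary closed half-space. It is proved in [14] that, for each fixed $p$ and each finite set, there is a point $x$ for which every $\mathcal H^p_{x,v}$ contains at least the fraction $1/(d+1)$ of the set. No positive fraction works for $p$ and $2$ simultaneously.

**Corollary 3.3.** *Let $1<p<\infty$ and $p\ne2$. There are arbitrarily large finite sets $S\subset\mathbb R^{20}$ with the following property: for every $x\in\mathbb R^{20}$, there is $v\ne0$ such that $\mathcal H^2_{x,v}$ or $\mathcal H^p_{x,v}$ contains at most four points of $S$.*

*Proof.* Take $S=\{w_1,\dots,w_M\}$ from Lemma 2.6. If $x\notin H_0$, some closed half-space with $x$ on its boundary misses $H_0$. If $x\in H_0$, take $v$ and $E$ from the lemma. For $t\notin E$, the derivative of $\|x+\lambda v-w_t\|_p^p$ at $\lambda=0$ is $-pF(v,x,t)<0$. Hence $w_t\notin\mathcal H^p_{x,-v}$. □

**Remark 3.4.** Since $\operatorname{res}(x)\le2\operatorname{dist}(x,\Omega)$, the lower bounds also apply to finding a point within distance $\varepsilon/2$ of a solution. They do not cover nonexpansive mappings, which correspond to $L=1$. We have not optimized $c$, $\varepsilon_0$ or the dimension $21$, and our proof gives very small values of the first two. We do not know whether an operator of rank one can replace $A_d$ in Theorem 3.1.

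# 4 Numerical example

We illustrate the two constructions by direct calculations with $p=4$.

For Theorem 3.2, take $Y=\mathbb R$ and $(y_1,y_2,y_3)=(2,-1,-1)$. Then

$$\psi(0)=6,\qquad\psi(1/3)=\frac{379}{81}\approx4.679.$$

The known constraint is $\sum_ix^i=0$. In high dimension, any given feasible point is, with overwhelming probability, farther from the hidden solution than the infeasible point $(1/3,\dots,1/3)$. A quasi-nonexpansive mapping can therefore answer a feasible query by moving toward this known point, and that movement reveals almost nothing about the solution.

For Case II of Lemma 2.6, take $M=6$ and let $x$ be the centroid of $w_1,\dots,w_6$. Then $\Lambda$ is the average over $t=1,\dots,6$. With $i=1$ and $l=2$, we obtain

$$a=t-\frac72,\qquad\tilde a=t^2-\frac{91}6,\qquad\sigma=\frac{35}{12},\qquad\tilde\sigma=\frac{5369}{36},\qquad s^2=\frac{15}{767}.$$

For $p=4$, formula (2.10) becomes $F_0=b^2$, where $b=a^2-s^2\tilde a^2$. Table 1 lists the values.

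Table 1: The function (2.10) at the centroid of six points

| $t$ | $2a(t)$ | $6\tilde a(t)$ | $9204\,b(t)$ | $F_0(t)$, rounded |
|---|---|---|---|---|
| 1 | $-5$ | $-85$ | $21400$ | 5.406 |
| 2 | $-3$ | $-67$ | $-1736$ | 0.036 |
| 3 | $-1$ | $-37$ | $-4544$ | 0.244 |
| 4 | $1$ | $5$ | $2176$ | 0.056 |
| 5 | $3$ | $59$ | $3304$ | 0.129 |
| 6 | $5$ | $125$ | $-20600$ | 5.009 |

The fourth column sums to zero, as $\Lambda(b)=0$ requires, and the last column is positive. By (2.9), for small $\eta$ there is one direction at the centroid that strictly decreases the $\ell_4$-distances to all six points. No such direction exists for the Euclidean norm, because the centroid minimizes the sum of the squared distances.
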